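# The Competitive Ratio of Portfolio Rebalancing under Quasi-Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Tolman, Wang and Ye proposed to make the adjustments of a Markowitz portfolio sparse by charging them in the $\ell_p$ quasi-norm, $0<p<1$. We ask how closely a deterministic investor who pays this charge every period can match the best trading sequence in hindsight. For $p=1$, a ratio linear in the number $n$ of stocks is known to be attainable. We prove that for $p<1$ the optimal ratio is $2^{(1-p)n}$, up to a factor $O_p(n^{1-p/2})$. It is polynomial in $n$ exactly when $1-p=O(\log n/n)$. The underlying geometric result is tight up to a constant: chasing convex bodies in $\mathbb R^d$ with movement cost $\|x-y\|_2^p$ has optimal deterministic competitive ratio $\Theta_p(2^{(1-p)d})$. The lower bound uses only rank-one covariance matrices. The upper bound combines multiplicative weights with a sharp centerpoint inequality for $p$-th powers of barycentric coordinates.

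## 1 Introduction

The mean-variance model of Markowitz [1] often recommends many small positions. Chen, Li, Tolman, Wang and Ye [2] add the penalty $\lambda\|x\|_p^p$, $0<p<1$, to remove them. At the end of their paper they move the penalty from the holdings to the trades, so that an investor whose estimates have changed revises only a few positions. That model describes one revision. Used repeatedly, it raises the following question.

> If every trade is charged in the $\ell_p$ quasi-norm and future estimates are unknown, how much more must the investor pay than someone who knows them all?

When trades are charged in a norm, this is a case of chasing convex functions, which reduces to the convex body chasing problem of Friedman and Linial [3]. Bubeck, Lee, Li and Sellke [4] obtained the first finite ratio in every dimension $d$, namely $2^{30d}$. Sellke [5] and Argue, Gupta, Guruganesh and Tang [6] reduced it to $O(d)$, and Christianson [7] proved a linear lower bound in every norm. Squared Euclidean movement costs have been studied under strong convexity [8, 9]. We know of no published analysis for powers $p<1$. The methods of [5, 6] use the convexity of the optimal offline cost as a function of the final position, and this convexity is lost when $p<1$.

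Our objective is to determine the optimal deterministic ratio for $p<1$. The contributions are (i) a lower bound of order $2^{(1-p)n}$; (ii) a policy with the same exponent; (iii) the order, up to a constant, of the deterministic ratio for convex body chasing with cost $\|x-y\|_2^p$; and (iv) the range of $p$ in which a polynomial ratio survives.

The closest earlier argument is that of [4]. From it we take the epigraph reduction, the phases that double or halve a radius together with their potential function, and the induction on dimension through affine slices. That induction loses a large constant per dimension. The main work here is to reduce the loss to $2^{1-p}$ times a factor whose product over all dimensions converges. We also use multiplicative weights [10] and the contact points of John's ellipsoid [11], the latter in the manner of Naszódi [12].

Section 2 describes the models. Section 3 states and interprets the results, and Section 4 discusses their scope. Appendix I contains the shorter proofs, and Appendix II contains the algorithm and its analysis.

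## 2 The Related Models

Let $e$ be the vector of ones and let $\mathcal X=\{x\in\mathbb R^n:e^Tx=1,\ x\ge0\}$. All our theorems also hold with shorting allowed, that is, for any closed convex set between this simplex and the budget hyperplane.

In period $t$ the investor learns a covariance matrix $Q_t\succeq0$ and a scaled return vector $c_t$. The *shortfall* of a portfolio is
$$f_t(x)=\tfrac12x^TQ_tx-c_t^Tx-\min_{z\in\mathcal X}\left(\tfrac12z^TQ_tz-c_t^Tz\right)\ge 0,$$
where the minimum is assumed finite. The dynamic model of [2, Section 5.1] is
$$\min_{x\in\mathcal X}\ f_t(x)+\lambda\|x-x_{t-1}\|_p^p .\tag{1}$$
We add its objective over time:
$$\mathrm{cost}(x_1,\dots,x_T)=\sum_{t=1}^T\Big(f_t(x_t)+\lambda\|x_t-x_{t-1}\|_p^p\Big).\tag{2}$$
We call (2) the *$\ell_p$ model*. Replacing $\|\cdot\|_p^p$ by $\|\cdot\|_2^p$ gives the *Euclidean model*.

A *policy* chooses $x_t$ deterministically from $x_0,f_1,\dots,f_t$. It is *$\rho$-competitive* if its cost is always at most $\rho\cdot\mathrm{OPT}$, where $\mathrm{OPT}$ is the least cost of any sequence starting at $x_0$.

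In the related *$p$-chasing problem*, nonempty closed convex sets $K_1,K_2,\ldots\subseteq\mathbb R^d$ are requested one at a time. The player must answer with $x_t\in K_t$ and pays $\|x_t-x_{t-1}\|_2^p$. Competitiveness is defined in the same way.

## 3 Dynamic $\ell_p$-norm Regularized Portfolio Theory

Throughout, $0<p<1$, and $C_p$ denotes a constant depending only on $p$.

### 3.1 Bounds on the Competitive Ratio

**Theorem 1.** *Let $n\ge3$. In either model, every $\rho$-competitive policy has*
$$\rho\ge\tfrac18\,2^{(1-p)n}.$$
*This holds even if $c_t=0$, every $Q_t$ has rank one, and the guarantee may include an additive constant.*

**Proof.** See Appendix I. ∎

**Theorem 2.** *The $p$-chasing problem in $\mathbb R^d$ has a deterministic algorithm with competitive ratio at most $\Lambda_d\,2^{(1-p)d}$, where*
$$\Lambda_d=\min\{C_p,\ (100d/p)^{53}\}.$$

**Proof.** See Appendix II. ∎

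These two results determine the optimal ratios.

**Theorem 3.** *Let $n\ge3$. The optimal deterministic competitive ratio, divided by $2^{(1-p)n}$, lies*

*(i) between $1/8$ and $4n^{1-p/2}\Lambda_n$ in the $\ell_p$ model;*

*(ii) between $1/8$ and $4\Lambda_n$ in the Euclidean model;*

*(iii) between $1/32$ and $\Lambda_n$ for $p$-chasing in $\mathbb R^n$.*

*The upper bounds in (i) and (ii) hold for arbitrary continuous convex $f_t\ge0$.*

**Proof.** See Appendix I. ∎

For $p=1/2$, the value used in [2], the optimal ratio in the $\ell_p$ model is between $2^{n/2}/8$ and $O(n^{3/4}2^{n/2})$. If $p$ varies with $n$, the second bound on $\Lambda_n$ shows that the ratio is polynomial in $n$ if and only if $1-p=O(\log n/n)$.

### 3.2 The Financial Interpretation of the Factor $2^{1-p}$

Suppose an investor follows several advisers and gives adviser $i$ a fraction $\theta_i$ of the capital. Copying a trade of cost $g_i$ then costs $\theta_i^pg_i$, which is more than the proportional share $\theta_ig_i$. The next lemma gives the exact price of this effect when the advisers' positions differ in $k$ directions. It resembles the centerpoint theorem of Rado [13] and the partition theorem of Tverberg [14], whose constant $k+1$ is the limit as $p\to0$.

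**Lemma 1.** *Let $x_1,\dots,x_N\in\mathbb R^k$ and let $\mu$ be a probability vector. There is a point $y$ such that, for every $g\in\mathbb R^N_+$, some probability vector $\theta$ satisfies*
$$\sum_i\theta_ix_i=y,\qquad \sum_i\theta_i^pg_i\le(k+1)^{1-p}\sum_i\mu_ig_i .$$

**Proof.** See Appendix I. ∎

The position $y$ is chosen before the costs $g$ are known. Equal weights on the vertices of a simplex show that the constant is sharp. Since $k+1\le2^k$, the loss per direction is greatest when directions are settled one at a time. The instance behind Theorem 1 forces this by placing the stocks on widely separated scales.

#### 3.2.1 Toy Examples

First consider solving (1) in every period. Take two stocks, $x_0=(1,0)$, and $f_t(x)=\lambda x_1^2/2$ for all $t$. Selling a fraction $u>0$ saves at most $\lambda u$ in the current period and costs $2\lambda u^p$. The investor therefore never trades and pays $\lambda T/2$, whereas $\mathrm{OPT}\le2\lambda$. Hence repeated use of (1) has no finite competitive ratio.

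Next take a core position, rescaled to $u\in[0,1]$, and a much smaller hedge that must be opened and closed repeatedly. The required hedge is proportional either to $u$ or to $1-u$, and the market picks the larger. Our investor pays at least $2^{-p}$ units per round. Two investors holding $u=0$ and $u=1$ pay $1/2$ on average. The ratio is $2^{1-p}$, and nesting the construction multiplies these ratios.

## 4 Discussions and Conclusions

### 4.1 Fixed Covariance and Random Choice

Changing covariances are essential, at least with unrestricted shorting. Suppose $Q_t=Q$ and $\mathcal X$ is the budget hyperplane. In an orthonormal eigenbasis of the projection of $Q$ onto $e^\perp$, each $f_t$ is a sum of $n-1$ nonnegative convex functions of one variable. Treat each coordinate separately, using the reduction in the proof of Theorem 3 and Theorem 2 with $d=2$. The $p$-th powers of the $\ell_p$ quasi-norms in two orthonormal bases differ by at most a factor $n^{1-p/2}$. The resulting ratio is $O_p(n^{2-p})$.

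A few random bits do not remove the exponential. If a uniform choice among $N$ policies is $\rho$-competitive in expectation, then the average of their portfolios is $N^{1-p}\rho$-competitive. Theorem 1 gives $\rho\ge\frac18(2^n/N)^{1-p}$. For fixed $p$, a polynomial ratio thus requires $n-O(\log n)$ random bits.

### 4.2 Conclusions

A concave charge on trades multiplies the worst-case cost of deterministic rebalancing by $2^{1-p}$ per stock. The result is tight up to a constant for Euclidean charges. For $\ell_p$ charges a factor $n^{1-p/2}$ remains between our bounds.

These are worst-case statements about information. The hard instance has singular covariances and very small positions. Our policy uses an exponentially large net, and we do not claim that it runs in polynomial time. No constants have been optimized.

## 5 Appendix

### 5.1 Appendix I: Proofs of Theorems 1 and 3 and Lemma 1

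**Proof of Theorem 1.** By scaling $Q_t$, assume $\lambda=1$. In either model the cost of a trade $h$ is subadditive and lies between $\max_j|h_j|^p$ and $\sum_j|h_j|^p$. Put $m=n-2$ and start with all capital in stock $n$. Choose $0<s<\gamma$ such that
$$b:=2^{-m}-(m+2)\gamma>0 ,$$
and put $\eta=(s/\gamma)^p$ and $D=2s^{(m+1)p}$. Subscripts on $x$ and $z$ in this proof denote stocks.

*The instance.* Keep reference values $\hat x_1,\dots,\hat x_m$, initially zero. After each period, *reset* $\hat x_j$ to the policy's holding $x_j$ if $|x_j-\hat x_j|>\gamma s^j$.

Define affine functions as follows. Let $u_0=1$, and let $u_j$ be whichever of
$$s^{-j}x_j,\qquad u_{j-1}(x)-s^{-j}x_j$$
is larger at $\hat x$, taking the first in a tie. Then $u_m(\hat x)\ge2^{-m}$, and the coefficient of $x_j$ in $u_m$ has absolute value at most $s^{-j}$.

A *round* consists of two periods, with shortfalls
$$\gamma^{-2}\big(s^{-m-1}x_{m+1}-u_m(x)\big)^2\qquad\text{and}\qquad\gamma^{-2}\big(s^{-m-1}x_{m+1}\big)^2 .$$
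The function $u_m$ is determined by the references at the start of the round. On the budget hyperplane both shortfalls are rank-one quadratic forms. The comparison portfolios below show that both have minimum zero.

*The policy's cost.* Let $A$ be the cost of $J$ rounds, and let $N_j$ count the resets of $\hat x_j$. Subadditivity gives $N_j\le A(\gamma s^j)^{-p}$. At most $A$ periods have shortfall above one.

Call a round *regular* if no reset follows its first period, and the shortfall is at most one in both its periods and in the preceding period, if any. In the first period of a regular round, $u_m(x)\ge2^{-m}-m\gamma$, so
$$x_{m+1}\ge s^{m+1}\big(2^{-m}-(m+1)\gamma\big).$$
Immediately before and after that period, $|x_{m+1}|\le\gamma s^{m+1}$. A regular round therefore costs at least $b^pD$. At most $\sum_jN_j+2A$ rounds are not regular, so
$$DJ\le\big(b^{-p}+(2m+4)\eta\big)A.\tag{3}$$

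*The comparison portfolios.* For $\beta\in\{0,1\}^m$, define successively
$$z_j=\beta_js^ju_{j-1}(z),\qquad j\le m.$$
Hold $z_{m+1}=s^{m+1}u_m(z)$ in the first period of each round and $z_{m+1}=0$ in the second. Put the remaining capital in stock $n$.

Depending on the branch chosen for $u_j$, the value $u_j(z)$ is $\beta_ju_{j-1}(z)$ or $(1-\beta_j)u_{j-1}(z)$. Thus every $u_j(z)$ is zero or one, and in each round exactly one $\beta$ has $u_m(z)=1$. These portfolios are long-only because $s<1/2$, and they have zero shortfall.

Split each of their trades into exchanges with stock $n$. Averaged over $\beta$, stock $m+1$ costs at most $2^{1-m}D$ per round. Building the initial positions costs at most $2m$. A reset of $\hat x_j$ affects only $z_{j+1},\dots,z_m$ among the first $m$ holdings, and so costs at most $2ms^{(j+1)p}$. Hence
$$\mathrm{OPT}\le2^{1-m}DJ+2m+2m^2\eta A.$$

By (3), $A\to\infty$ as $J\to\infty$, and
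$$\limsup_{J\to\infty}\frac{\mathrm{OPT}}A\le2^{1-m}\big(b^{-p}+(2m+4)\eta\big)+2m^2\eta .$$
Let $s\to0$ and then $\gamma\to0$. This gives $\rho\ge\frac122^{(1-p)m}\ge\frac182^{(1-p)n}$. ∎

**Proof of Theorem 3.** We convert a $\rho$-competitive chasing algorithm in $\mathbb R^n$ into a policy. Identify $\mathbb R^n$ isometrically with the product of the budget hyperplane and a line. Start at $(x_0,0)$, and in period $t$ request the two closed convex sets
$$\{(x,h):x\in\mathcal X,\ h\ge(f_t(x)/\lambda)^{1/p}\}\qquad\text{and}\qquad\mathcal X\times\{0\}.$$
Hold the portfolio $x_t$ appearing in the answer to the first request.

If the algorithm pays $\ell$ in total, then $\sum_t f_t(x_t)\le\lambda\ell$ and $\sum_t\|x_t-x_{t-1}\|_2^p\le\ell$. Conversely, any portfolio sequence $(z_t)$ gives the answers $(z_t,(f_t(z_t)/\lambda)^{1/p})$ and $(z_t,0)$. These cost at most $2\,\mathrm{cost}(z)/\lambda$ in either model. Since
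$$\|h\|_2^p\le\|h\|_p^p\le n^{1-p/2}\|h\|_2^p,$$
the policy is $4\rho$-competitive in the Euclidean model and $4n^{1-p/2}\rho$-competitive in the $\ell_p$ model. All three statements now follow from Theorems 1 and 2. ∎

**Proof of Lemma 1.** Put $\kappa=(k+1)^{1-p}$ and $Y=\operatorname{conv}\{x_i\}$, and suppose the lemma fails. Then for every $y\in Y$ there is $g\ge0$ such that
$$\sum_i\theta_i^pg_i>\kappa\,\mu^Tg\quad\text{for every probability vector $\theta$ with }\sum_i\theta_ix_i=y.\tag{4}$$
For fixed $g$, the probability vectors violating this inequality form a compact set. Hence the same $g$ works on a relative neighborhood of $y$. The inequality is linear in $g$, so a partition of unity gives a continuous map $y\mapsto g(y)\ge0$ satisfying (4) throughout $Y$.

By compactness there is $\gamma>0$ such that, with $h(y)=\mu^Tg(y)+\gamma$,
$$\sum_i\theta_i^pg_i(y)\ge\kappa h(y)\quad\text{whenever }y=\sum_i\theta_ix_i .$$
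The continuous weights $w_i(y)=(h(y)-g_i(y))_+$ are never all zero. By Brouwer's theorem, the map $y\mapsto\sum_iw_i(y)x_i/\sum_iw_i(y)$ has a fixed point $y\in Y$.

By Carathéodory's theorem, this $y$ has a representation $\theta$ using at most $k+1$ indices, each with $g_i(y)<h(y)$. Then
$$\sum_i\theta_i^pg_i(y)<h(y)\sum_i\theta_i^p\le\kappa h(y),$$
a contradiction. ∎

### 5.2 Appendix II: The Chasing Algorithm

Write $[x]=\|x\|_2^p$. Then $[x-y]$ is a metric. Distances, diameters and the balls $B(c,r)=\{x:[x-c]\le r\}$ refer to this metric. These balls are convex.

A *path* for requests $K_1,\dots,K_t$ is a sequence $z_0,\dots,z_t$ with $z_s\in K_s$ for $s\ge1$. Its *origin* $z_0$ is unrestricted, and its *length* is $\ell(z)=\sum_s[z_s-z_{s-1}]$. A convex combination of paths is a path, and
$$\ell\Big(\sum_i\alpha_iz^i\Big)\le\sum_i\alpha_i^p\,\ell(z^i).\tag{5}$$
All least lengths below are attained, by compactness. We allow the algorithm to make intermediate stops, since omitting them cannot increase its cost.

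The induction needs a stronger statement than Theorem 2. Uncertainty about the origin must be much cheaper than movement of the comparison path.

**Theorem 4.** *Choose numbers $0<\epsilon_d\le(p/(100d))^2$, put $\tau_d=\epsilon_d^{17}$, and define*
$$R_d=30\epsilon_d^{-26}+\max_{1\le k<d}\rho_{d-k}\Big((1+4\epsilon_d)(k+1)^{1-p}+\epsilon_d\frac{\tau_{d-k}}{\tau_d}\Big),\qquad\rho_d=(1+28\epsilon_d)R_d ,$$
*where an empty maximum is zero. There is a deterministic online algorithm $\mathcal A_d$ in $\mathbb R^d$ with the following property. Given a ball $B(c,r)$ with $r>0$, it starts at $c$ and pays at most*
$$\rho_d\big(\ell(z)+\tau_dr\big)$$
*for every path $z$ with origin in that ball.*

**Proof of Theorem 2 from Theorem 4.** Stay at $x_0$ until a request excludes it. Let $r\le\mathrm{OPT}$ be the distance to that request, and start $\mathcal A_d$ with $B(x_0,r)$. The ratio is at most $(1+\tau_d)\rho_d$.

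Put $M_j=\max_{i\le j}2^{-(1-p)i}\rho_i$ and $M_0=0$, and recall that $k+1\le2^k$. First choose $\epsilon_j=(p/(100j))^2$. Then for $k<j$,
$$\tau_{j-k}/\tau_j\le(k+1)^{34}\le C_p2^{(1-p)k}.$$
With a larger $C_p$, this gives
$$M_j\le(1+C_p\epsilon_j)M_{j-1}+31\epsilon_j^{-26}2^{-(1-p)j}.$$
Both $\sum_j\epsilon_j$ and $\sum_j\epsilon_j^{-26}2^{-(1-p)j}$ converge. Therefore $M_j$ is bounded in terms of $p$ alone.

Next choose $\epsilon_j=\epsilon=(p/(100d))^2$ for all $j\le d$. Now $M_j\le(1+34\epsilon)M_{j-1}+31\epsilon^{-26}$, so
$$(1+\tau_d)M_d\le33d\,\epsilon^{-26}\le(100d/p)^{53}.\qquad∎$$

We prove Theorem 4 by induction on $d$. In dimension zero no movement is needed. Fix $d\ge1$, drop the subscript $d$, and set
$$\tau=\epsilon^{17},\qquad\Gamma=\epsilon^{20},\qquad\delta=\epsilon^{26},\qquad\zeta=\epsilon^{5/p},\qquad\sigma=\epsilon^{11/p}.$$
We use $\epsilon\le10^{-4}d^{-2}$ freely.

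Let $\mathcal N$ be a maximal $\tau$-separated subset of $B(0,3)$. Comparing volumes gives $|\mathcal N|\le(7/\tau)^{d/p}$. For a finite request sequence $I$ and $x\in\mathcal N$, define
$$g_I(x)=\min\{\ell(z):z\text{ is a path for }I,\ z_0\in B(x,6\tau)\},\qquad\bar g_I=\min\{g_I,\Gamma\}.$$

The first two lemmas find a lower-dimensional slice in which it is cheap to serve the requests.

**Lemma 2.** *For every probability measure $\mu$ on $\mathcal N$ there is an ellipsoid $o+E$, with $E=-E$, such that*

*(a) $o+E\subseteq\operatorname{conv}S+B(0,\tau)$ whenever $S\subseteq\mathcal N$ and $\mu(S)\ge1-\epsilon^2$;*

*(b) $\mu(o+dE)>1-\epsilon$.*

**Proof.** Let $F$ be the intersection of the finitely many bodies in (a). Any $d+1$ of the sets $S$ have a common point. By Helly's theorem all their convex hulls do, so $F$ has nonempty interior. Let $o+E$ be its inscribed ellipsoid of maximal volume. Then (a) holds.

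Use affine coordinates in which $o+E$ is the unit ball. John's theorem [11] provides at most $d(d+3)/2\le2d^2$ unit vectors $v_i\in\partial F$ and weights $\alpha_i>0$ with
$$\sum_i\alpha_iv_i=0,\qquad\sum_i\alpha_iv_iv_i^T=\mathrm{Id}.$$
Each $v_i$ lies on the boundary of one of the bodies, say the one generated by $S_i$. That body contains the unit ball, so it lies in $\{x:v_i^Tx\le1\}$. For $x\in\bigcap_iS_i$,
$$0\le\sum_i\alpha_i(1-v_i^Tx)(\|x\|_2+v_i^Tx)=d\|x\|_2-\|x\|_2^2 .$$
Thus $\bigcap_iS_i\subseteq o+dE$. This intersection has mass at least $1-2d^2\epsilon^2>1-\epsilon$. ∎

**Lemma 3.** *Let $\mu$ be a probability measure on $\mathcal N$ that gives mass at most $1-\epsilon$ to every set of diameter less than $1/3$. There are an affine subspace $H$ of codimension $k\ge1$ and a point $y\in H\cap B(0,10)$, depending only on $\mu$, with the following property.*

*Whenever $\sum_x\mu(x)\bar g_I(x)\le\delta$, some path for $I$ lies in $H\cap B(y,\epsilon^{10})$, origin included, and has length at most*
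$$(1+4\epsilon)(k+1)^{1-p}\delta.$$

**Proof.** *Choice of the slice.* Take the ellipsoid of Lemma 2. Let $u_1,\dots,u_k$ be its orthonormal principal directions with Euclidean semi-axis at least $\sigma$. Let $L$ be their span, let $P$ be the orthogonal projection onto $L$, and put $\kappa=(k+1)^{1-p}$. We have $k\ge1$. Otherwise $o+dE$ would have diameter at most $2d\sigma^p<1/3$, contradicting Lemma 2(b).

Put $S=\mathcal N\cap(o+dE)$. Apply Lemma 1 in $L$ to the points $P(x-o)$, $x\in S$, with $\mu$ conditioned on $S$. Call the resulting point $y^*$, and set
$$y=o+(1-2\zeta)y^*,\qquad H=y+L^\perp .$$
Since $o$ and $S$ lie in $B(0,3+\tau)$, we have $y\in B(0,10)$. Translate coordinates so that $o=0$ for the rest of the proof.

*Paths near every point of $E$.* Fix $I$ as in the statement. By Markov's inequality and $\delta/\epsilon^2<\Gamma$, the set where $g_I\le\delta/\epsilon^2$ has mass at least $1-\epsilon^2$. Combine Lemma 2(a), Carathéodory's theorem and (5). For every $q\in E$ we obtain a path $w^q$ with origin in $B(q,7\tau)$ and
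$$\ell(w^q)\le(d+1)\delta/\epsilon^2\le\delta/\epsilon^3\le\tau.\tag{6}$$
In particular $w^q$ stays in $B(q,8\tau)$.

Define points $C_t$ and linear maps $G_t:L\to\mathbb R^d$ by
$$C_t=\frac1{2k}\sum_{i=1}^k\big(w_t^{\sigma u_i}+w_t^{-\sigma u_i}\big),\qquad G_tu_i=\frac1{2k}\big(w_t^{\sigma u_i}-w_t^{-\sigma u_i}\big).$$
For $\xi\in L$ with $\|\xi\|_2\le1$, the point $C_t+G_t\xi$ is a convex combination of these $2k$ paths at time $t$. Also, in operator norm on $L$,
$$\Big\|G_t-\frac\sigma k\,\mathrm{Id}\Big\|\le(8\tau)^{1/p}\le\frac{\zeta\sigma}{2k}\le\frac{\epsilon\sigma}k .\tag{7}$$
The middle inequality follows from $8\epsilon^{17}\le\epsilon^{16}/(2d)$.

*A cheap path near the slice.* Lemma 1 gives a probability vector $\theta$ on $S$ with
$$\sum_x\theta_xPx=y^*,\qquad\sum_x\theta_x^p\,\bar g_I(x)\le\frac{\kappa\delta}{1-\epsilon}.$$
Call $x$ *bad* if $g_I(x)>\Gamma$, and let $\vartheta$ be the total $\theta$-weight of the bad points. Then
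$$(d\vartheta)^p\le\frac{d\kappa\delta}{(1-\epsilon)\Gamma}\le2d(d+1)\epsilon^6\le\zeta^p ,$$
so $d\vartheta\le\zeta$. We replace all bad points by a single point of $E$. Put
$$\zeta'=\zeta+(1-2\zeta)\vartheta\le2\zeta,\qquad q=\frac{1-2\zeta}{\zeta'}\sum_{x\text{ bad}}\theta_xx .$$
Since $S\subseteq dE$ and $d\vartheta\le\zeta\le\zeta'$, we have $q\in E$.

For each $x$ that is not bad, choose a path $z^x$ attaining $g_I(x)$. It stays in $B(x,7\tau)$. Define
$$a_t=(1-2\zeta)\sum_{x\text{ not bad}}\theta_xz_t^x+\zeta'w_t^q+\zeta C_t,\qquad\bar a=(1-2\zeta)\sum_{x\in S}\theta_xx.$$
The coefficients in $a_t$ sum to one. Consequently:

- $[a_t-\bar a]\le8\tau$ for all $t\ge0$;
- $a_t+\zeta G_t\xi\in K_t$ whenever $t\ge1$, $\xi\in L$ and $\|\xi\|_2\le1$;
- $P\bar a=y$ and $\|\bar a-y\|_2\le d\sigma$.

By (5) and (6),
$$\ell(a)+\sum_t\|\zeta(G_t-G_{t-1})\|^p\le\frac{\kappa\delta}{1-\epsilon}+(4k+2)\zeta^p\frac\delta{\epsilon^3}\le\frac{\kappa\delta}{1-\epsilon}+\epsilon\delta.\tag{8}$$

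*Moving the path into the slice.* By (7), $PG_t$ is invertible on $L$, with inverse of norm at most $k/((1-\epsilon)\sigma)$. Set
$$\xi_t=-\zeta^{-1}(PG_t)^{-1}P(a_t-\bar a),\qquad z_t=a_t+\zeta G_t\xi_t .$$
Again by (7), $\|\xi_t\|_2\le1$. Thus $z$ is a path and $Pz_t=y$. Moreover,
$$[z_t-y]\le8\tau+d\sigma^p+2\zeta^p\sigma^p\le\epsilon^{10}.$$

The map
$$\Pi_t=\mathrm{Id}-G_t(PG_t)^{-1}P=(\mathrm{Id}-P)-(\mathrm{Id}-P)G_t(PG_t)^{-1}P$$
fixes $L^\perp$ and annihilates $G_tL$. By (7), its norm is at most $1+\epsilon/(1-\epsilon)=1/(1-\epsilon)$. Since $z_t-z_{t-1}\in L^\perp$,
$$z_t-z_{t-1}=\Pi_t\big(a_t-a_{t-1}+\zeta(G_t-G_{t-1})\xi_{t-1}\big).$$
Hence $\ell(z)$ is at most the right side of (8) divided by $1-\epsilon$. This is at most $(1+4\epsilon)\kappa\delta$. ∎

We can now describe $\mathcal A_d$. It works in phases, and each phase is divided into blocks.

**Phases.** A phase has a center $c$ and a radius $r$, and the algorithm starts it at $c$. The first phase uses the given ball. Number the requests of the current phase from one. Let $\omega_t(z)$ be the least length of a path for its first $t$ requests with origin $z$. Let $a$ minimize $\omega_t$ over $B(c,2r)$, and call the minimum $\omega_t^*$. On receiving request $t$, apply the first rule that fits.

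1. **Expand.** If $\omega_t^*>\tau r$, return to $c$ and start a phase with parameters $(c,2r)$. Issue a new copy of the current request as its first request.
2. **Shrink.** If every $z$ with $\omega_t(z)\le4\tau r$ lies in $B(a,r/2)$, return to $c$, serve the request at a point of $B(a,\tau r)$, and move to $a$. Start a phase with parameters $(a,r/2)$.
3. **Continue.** Pass the request to the block procedure below.

A request causes only finitely many expansions, because $\omega_1^*=0$ once $B(c,2r)$ meets it.

**Blocks.** Translate and rescale so that $c=0$ and $r=1$. Let
$$\mathcal P=\{(x,x')\in\mathcal N^2:[x-x']\ge1/3\}.$$
Give each pair weight one at the start of the phase. At the start of a block, define $\mu$ as follows: draw a pair in proportion to its weight, then take $x$ with probability $1-\epsilon$ and $x'$ with probability $\epsilon$. A set of diameter less than $1/3$ contains at most one member of each pair. Thus Lemma 3 applies and provides $H$, $k$ and $y$.

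Move to $y$ and start $\mathcal A_{d-k}$ in $H$ with the ball $H\cap B(y,\epsilon^{10})$. Let $I$ denote the requests of the block so far, including the current one.

- While $\sum_x\mu(x)\bar g_I(x)\le\delta$, pass $K_t\cap H\cap B(y,\epsilon^{10})$ to $\mathcal A_{d-k}$ and follow its answer. This set is nonempty by Lemma 3.
- When the inequality first fails, *close* the block. Return to $0$ and serve the current request by a round trip inside $B(0,2+\tau)$, which is possible because $\omega_t^*\le\tau$. Multiply the weight of each pair by
$$\exp\Big(-\frac\epsilon\Gamma\big((1-\epsilon)\bar g_I(x)+\epsilon\bar g_I(x')\big)\Big).$$
The next request begins a new block.

**Lemma 4.** *Let $t_0$ be the last request of a phase passed to the block procedure, and put $\omega=\omega^*_{t_0}$, or $\omega=0$ if there is none. The phase costs at most $R(\omega+9\epsilon\tau r)$.*

**Proof.** Normalize $c=0$ and $r=1$. By Lemma 3 and the induction hypothesis, $\mathcal A_{d-k}$ pays at most
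$$\rho_{d-k}\big((1+4\epsilon)(k+1)^{1-p}\delta+\tau_{d-k}\epsilon^{10}\big)$$
in a block, and nothing if $k=d$. Note that $\tau_{d-k}\epsilon^{10}=\epsilon\delta\,\tau_{d-k}/\tau_d$. Moving to $y$, returning, serving a closing request and making a final shrinking move cost at most $10+11+5+3<30$. Each block therefore costs at most $R\delta$.

Suppose $N\ge1$ blocks are closed. At time $t_0$ neither of the first two rules applied. So there are paths $z$ and $w$ for the first $t_0$ requests with
$$z_0\in B(0,2),\qquad\ell(z)=\omega\le\tau,\qquad\ell(w)\le4\tau,\qquad[w_0-z_0]>1/2 .$$
A convex combination $z'$ of them satisfies $[z'_0-z_0]=1/2$ and $\ell(z')\le5\tau$.

Choose $x,x'\in\mathcal N$ within distance $\tau$ of $z_0,z_0'$, respectively. Then $(x,x')\in\mathcal P$, and the paths $z,z'$ stay within $6\tau$ of these points. Restricting the paths to the closed blocks gives
$$\sum_Ig_I(x)\le\omega,\qquad\sum_Ig_I(x')\le5\tau .$$
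The final weight of this pair is therefore at least $\exp(-(\epsilon/\Gamma)(\omega+5\epsilon\tau))$.

On the other hand, $e^{-u}\le1-(1-\epsilon)u$ for $0\le u\le\epsilon$. Each closed block thus multiplies the total weight by at most $\exp(-(1-\epsilon)\epsilon\delta/\Gamma)$. Also
$$\ln|\mathcal P|\le36(d/p)\ln(1/\epsilon)\le1/\epsilon .$$
Comparing the pair's weight with the total gives
$$(1-\epsilon)N\delta\le\omega+5\epsilon\tau+\frac\Gamma\epsilon\ln|\mathcal P|\le\omega+6\epsilon\tau .$$
Since $\omega\le\tau$ and $\delta\le\epsilon\tau$, it follows that $(N+1)\delta\le\omega+9\epsilon\tau$. This also holds for $N=0$. There are at most $N+1$ blocks, counting a last one that may be empty. ∎

**Proof of Theorem 4.** Put
$$Z=9\epsilon\tau R,\qquad V=\tau R+3Z,\qquad\Phi(c,r;z)=2Zr+V\big([z-c]-r\big)_+ .$$
Fix a comparison path, and let it stand still when a request is reissued. In a given phase, let $z$ be its initial position and $v$ its length. By Lemma 4, the algorithm's cost $A$ in that phase satisfies
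$$A\le\tau Rr+Zr,\qquad\text{and}\qquad A\le Rv+Zr\quad\text{if }[z-c]\le2r.$$
For a completed phase, let $\Delta$ be the change in $\Phi$ when $(c,r)$ is updated and $z$ is held fixed. We claim that $A+\Delta\le Vv/\tau$.

- *Expansion with $[z-c]\le2r$.* Here $v>\tau r$ and $\Delta\le2Zr$. Thus $A+\Delta\le Vr\le Vv/\tau$.
- *Expansion with $[z-c]>2r$.* Here $\Delta=2Zr-Vr$, so $A+\Delta\le0$.
- *Shrinking with $v\le4\tau r$.* Here $z\in B(a,r/2)$, so the new potential is $Zr$. If $[z-c]\le2r$, then $\Delta\le-Zr$ and $A+\Delta\le Rv\le Vv/\tau$. Otherwise $\Delta\le-Zr-Vr$ and $A+\Delta\le0$.
- *Shrinking with $v>4\tau r$.* Since $[a-c]\le2r$, we have $\Delta\le-Zr+\frac52Vr$. Thus $A+\Delta\le\frac72Vr\le Vv/\tau$.

This proves the claim. Moving $z$ to its position at the end of the phase increases $\Phi$ by at most $Vv$. For an unfinished final phase, the two bounds on $A$ give $A\le Rv+\Phi(c,r;z)$.

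Let $r_0$ be the radius of the given ball. The comparison path has its origin in that ball, so the initial potential is $2Zr_0$. If the path has total length $\ell$, summing over phases bounds the algorithm's cost by
$$(1+\tau)\frac V\tau\,\ell+2Zr_0=(1+\tau)(1+27\epsilon)R\,\ell+18\epsilon\tau Rr_0\le\rho_d(\ell+\tau r_0).$$
This completes the induction. ∎
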